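# The Exponent 3/2 for Multiobjective Descent with Arbitrarily Many Smooth Objectives in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiobjective steepest descent and its finite-difference version reach an $\epsilon$-critical point in $\mathcal O(\epsilon^{-2})$ iterations, whatever the number $m$ of objectives. This paper determines how far that exponent can be lowered, with constants independent of $m$, when the number $n$ of variables is fixed and the iterates stay in a fixed ball. For nonconvex polynomial objectives with bounded degree and uniformly bounded Hessians, we prove a bound with exponent strictly below $3/2$. For $C^\infty$ objectives with uniformly bounded derivatives of each order, we prove $\mathcal O(\epsilon^{-3/2-\eta})$ for every $\eta>0$. No exponent below $3/2$ is valid in all dimensions. For exactly computed directions this is so even for quadratic objectives. Moreover, in a dimension depending only on $\eta$, at most $\epsilon^{-1/2}$ smooth objectives force $\Omega(\epsilon^{-3/2+\eta})$ iterations on every method with a prescribed quadratic sufficient decrease and a small initial displacement. The upper bounds come from a Sard-type theorem for the Pareto order that does not involve $m$.

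## 1 Introduction

A descent method for a single smooth function needs $\mathcal O(\epsilon^{-2})$ iterations to bring the gradient norm below $\epsilon$, and this exponent cannot be improved in general [7]. For a polynomial on a ball the situation is much better. By Yomdin's quantitative Sard theorem [19], the values at $\epsilon$-critical points lie in boundedly many intervals of length $\mathcal O(\epsilon)$, which leads to $\mathcal O(\epsilon^{-1})$ iterations. Josz [15] proved convergence of the iterates and the rate $o(1/k)$ for definable functions with bounded gradient trajectories.

Here we consider the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m).\tag{1}$$

The steepest descent method for (1) is due to Fliege and Svaiter [10] and was extended to general ordering cones in [12]. Its $\mathcal O(\epsilon^{-2})$ complexity was proved in [11]. Building on Grapiglia's scalar method [13], Barbosa, Lopes, Santos, Serra and Silva [4] obtained the same iteration bound using only finite differences. Other derivative-free methods have the same exponent [1,8], and a matching oracle lower bound holds when the dimension may grow with the accuracy [18].

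The iteration bound of [4] does not grow with $m$. This matters when there is one objective for each scenario or operating condition. Finite differences, however, are mostly applied to smooth problems with few variables, and the scalar theory suggests that $\epsilon^{-2}$ is then pessimistic. We ask for the correct exponent in this setting, keeping the independence of $m$.

The scalar argument does not carry over. For $f_i(x)=-(x-i/m)^3$ on the real line, all the points $i/m$ are Pareto critical, and each is strictly better than its predecessor in every objective. Thus critical values can form arbitrarily long chains, already for cubics in one variable. Theorems that bound the dimension of the set of critical values, such as [14], do not control these chains.

We show that the critical exponent is $3/2$. For iterates in a fixed ball and under uniform derivative bounds, the results are as follows.

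- For polynomial objectives of bounded degree, a chain of $\epsilon$-critical points whose values drop by a suitable multiple of $\epsilon$ has $\mathcal O(\epsilon^{-\alpha})$ terms. Here $\alpha<1/2$ depends only on $n$ and the degree (Theorem 1).
- Consequently, the methods of [4,10] have only $\mathcal O(\epsilon^{-1-\alpha})$ iterates that are not $\epsilon$-critical. For $C^r$ objectives the bound is $\mathcal O(\epsilon^{-3/2-n/(r-1)})$ (Theorem 2).
- Quadratic objectives produce exponents arbitrarily close to $3/2$. With countably many quadratic objectives, a bounded steepest descent sequence can also fail to converge (Theorem 3).
- For $C^\infty$ objectives, exponents arbitrarily close to $3/2$ are forced by the sufficient decrease condition alone, provided the initial displacement is small (Theorem 4).

To our knowledge, no $m$-independent exponent below $2$ was known for these methods on nonconvex polynomial objectives. Our upper bounds use compactness, so their constants are not explicit. In the lower bounds, $m$ grows as $\epsilon\to0$, and $n$ is independent of $\epsilon$ but grows as the exponent approaches $3/2$. We do not claim sharpness for a fixed $m$ or for an individual $n$.

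Section 2 fixes the notation. Section 3 proves the Sard-type theorem, and Section 4 derives the complexity bounds. Section 5 contains the worst-case examples.

## 2 Preliminaries and Notations

We allow any nonempty family $(f_i)_{i\in\mathcal I}$ of differentiable objectives. Problem (1) has $\mathcal I=\{1,\dots,m\}$. The cone-ordered problems of [12] have $f_\lambda=\langle\lambda,F\rangle$, with $\lambda$ in a compact set generating the dual cone. The criticality measure is

$$\omega(x):=\inf\big\{\|\nabla g(x)\|:\ g\in\operatorname{conv}\{f_i:i\in\mathcal I\}\big\}.$$

For finite $\mathcal I$ it is the measure used in [4]. A point is *$\epsilon$-critical* if $\omega(x)\le\epsilon$. The steepest descent direction at $x$ is the unique vector $v$ such that

$$-v\in\overline{\operatorname{conv}}\{\nabla f_i(x)\},\qquad \langle\nabla f_i(x),v\rangle\le-\|v\|^2\quad\forall i\in\mathcal I.\tag{2}$$

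It satisfies $\|v\|=\omega(x)$.

For a finite or infinite sequence $x_0,x_1,\dots$, put $s_k:=x_{k+1}-x_k$ and $\ell_k:=\max\{\|s_k\|,\|s_{k-1}\|\}$. Given $a,b>0$, we consider the following conditions, for all $k\ge1$ such that $x_{k+1}$ is defined:

$$f_i(x_k)-f_i(x_{k+1})\ge a\big(2\|s_k\|^2-\|s_{k-1}\|^2\big)\quad\forall i\in\mathcal I,\tag{D1}$$

$$\omega(x_k)\le b\,\ell_k.\tag{D2}$$

Condition (D1) permits nonmonotone steps.

We use four facts about semialgebraic sets. The first three are in [9], and the last is in [5,17].

**S1.** A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

**S2.** A semialgebraic set has the same dimension as its closure. It has a finite partition into semialgebraic $C^2$ submanifolds, on each of which a given semialgebraic map is $C^1$.

**S3.** For each member of a semialgebraic family of curves on $[0,1]$, removing boundedly many points leaves intervals on which the curve is $C^1$ with monotone coordinates. The bound depends only on the family.

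**S4.** A Hausdorff limit of nonempty compact members of a semialgebraic family is semialgebraic.

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $m$ or $\epsilon$.

## 3 Auxiliary results

The upper bounds use the following assumption.

**A1.** *$\Omega\subset\mathbb R^n$ is a closed ball of diameter $R$, $r\ge3$ is an integer, and every $f_i$ is $C^r$ near $\Omega$, with*

$$\|D^2f_i(x)\|\le L,\qquad\|D^rf_i(x)\|\le H\qquad\forall x\in\Omega,\ i\in\mathcal I.$$

The case $H=0$ is that of polynomials of degree less than $r$.

We first sum the decrease condition.

**Lemma 1** *If (D1) holds, then for $1\le k<l$ and all $i\in\mathcal I$,*

$$f_i(x_k)-f_i(x_l)\ge\frac a2\sum_{j=k}^{l-1}\ell_j^2-\frac{3a}2\|s_{k-1}\|^2.\tag{3}$$

*Proof* Let $E_j:=f_i(x_j)+\frac{3a}2\|s_{j-1}\|^2$. By (D1), $E_j-E_{j+1}\ge\frac a2(\|s_j\|^2+\|s_{j-1}\|^2)\ge\frac a2\ell_j^2$. Sum over $j$ and use $E_l\ge f_i(x_l)$. □

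Fix $n$ and a degree $d$. Let $q$ be the dimension of the space of polynomials of degree at most $d$ on $\mathbb R^n$, and let $Q:=[-1,1]^q$. For a polynomial map $\Phi:\mathbb R^n\to\mathbb R^q$ of degree at most $d$ and for $\varrho>0$, define

$$\mathcal N(\Phi,\varrho):=\{(\Phi(x),\psi)\in Q\times Q:\ \|x\|\le\varrho,\ J\Phi(x)^T\psi=0\}.$$

These compact sets form one semialgebraic family. The next lemma shows that $\psi$ remains a normal vector after passing to a limit. The second half of its proof is a standard argument for isotropic sets; compare [16, Chapter VIII].

**Lemma 2** *Let $\mathcal N$ be a Hausdorff limit of nonempty sets $\mathcal N_\nu=\mathcal N(\Phi_\nu,\varrho_\nu)$. Then $\mathbb R^q$ has a finite partition into semialgebraic $C^2$ submanifolds $M$ such that $\psi\perp T_yM$ whenever $(y,\psi)\in\mathcal N$ and $y\in M$.*

*Proof* The set $\mathcal N$ is semialgebraic by S4. We claim that it contains no semialgebraic $C^1$ curve $(y,\psi):[0,1]\to\mathcal N$ with $\langle\psi,y'\rangle>0$ throughout.

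Suppose it does. Apply S1 to the whole family to select a point $(y_\nu(t),\psi_\nu(t))\in\mathcal N_\nu$ nearest to $(y(t),\psi(t))$. These curves converge uniformly to $(y,\psi)$. By S3, after passing to a subsequence, they are all $C^1$ with monotone coordinates on one closed interval $J$ of positive length.

By S1, $y_\nu=\Phi_\nu\circ x_\nu$ for a semialgebraic curve $x_\nu$ with $J\Phi_\nu(x_\nu)^T\psi_\nu=0$. Hence $\langle\psi_\nu,y_\nu'\rangle=0$ outside a finite set, and

$$\int_J\langle\psi,y'\rangle=\int_J\langle\psi,y'-y_\nu'\rangle+\int_J\langle\psi-\psi_\nu,y_\nu'\rangle.$$

The first term on the right tends to zero by integration by parts. The second tends to zero because each coordinate of $y_\nu$ has variation at most $2$ on $J$. The left side is positive, so the claim follows.

Now let $M$ be a semialgebraic $C^2$ submanifold. Let $M'$ be the set of $y\in M$ for which some $(y,\psi)\in\mathcal N$ has $\psi\not\perp T_yM$. If $\dim M'=\dim M$, then S1 and S2 give a $C^1$ selection of such a $\psi$ on an open subset of $M$. A short arc in a suitable tangent direction then contradicts the claim. Thus $\dim M'<\dim M$.

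Keep the manifold $M\setminus\overline{M'}$, partition $M\cap\overline{M'}$ into manifolds of smaller dimension, and repeat on those. Starting from $M=\mathbb R^q$, the process ends after finitely many steps. □

For $y\in Q$ and $U\subset Q\times Q$, write

$$t(y):=\sum_{h=1}^qy^{(h)},\qquad \operatorname{osc}U:=\sup\{|\langle\psi,y'-y\rangle|:\ (y,\psi),(y',\psi')\in U\},$$

where $y^{(h)}$ is the $h$-th coordinate and $\operatorname{osc}\emptyset=0$. The following lemma is the source of the exponent $1/2$. A monotone set is parametrized by a bounded set of real numbers, and normal vectors see its displacements only to second order.

**Lemma 3** *Let $\mathcal N$ be as in Lemma 2. Let $\Gamma\subset\mathcal N$ be compact, and suppose that all $(y,\psi),(y',\psi')\in\Gamma$ satisfy*

$$\|y'-y\|_1=|t(y')-t(y)|,\qquad (t(y')-t(y))\langle\psi,y'-y\rangle\ge0.\tag{4}$$

*Then $\Gamma$ is covered by finitely many relatively open sets $U_g\subset Q\times Q$ with $\sum_g(\operatorname{osc}U_g)^{1/2}\le1/2$.*

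*Proof* Let $E:=\{t(y):(y,\psi)\in\Gamma\}\subset[-q,q]$. By (4), $y$ is a $1$-Lipschitz function of $t\in E$. Extend it to a Lipschitz function on $\mathbb R$. For $s,t\in E$ and $A\subset E$, put

$$K(s,t):=\max\{|\langle\psi,y(s)-y(t)\rangle|:(y(t),\psi)\in\Gamma\},\qquad K(A):=\sup_{s,t\in A}K(s,t).$$

Fix a manifold $M$ from Lemma 2 and let $E_M:=\{t\in E:y(t)\in M\}$.

*Local estimate.* Let $t\in E_M$. Near $y(t)$, the points of $M$ have the form $y(t)+u+h(u)$, where $u$ is tangent at $y(t)$ and $h$ is a $C^2$ map into the normal space with $h(0)=0$ and $Dh(0)=0$. For $s\in E_M$ near $t$ and $(y(t),\psi)\in\Gamma$, Lemma 2 gives

$$\langle\psi,y(s)-y(t)\rangle=\langle\psi,h(u(s))\rangle,$$

where $u(s)$ is the tangential projection of $y(s)-y(t)$. Therefore $K(s,t)=\mathcal O(|s-t|^2)$ as $s\to t$ in $E_M$.

For almost every $t\in E_M$, the function $y$ is differentiable at $t$ and $E_M$ accumulates at $t$ from both sides. At such a point there is a vector $z$ with

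$$\langle\psi,y(s)-y(t)\rangle=\langle\psi,z\rangle(s-t)^2+o(|s-t|^2),$$

uniformly over the admissible $\psi$. By (4), the left side is nonnegative for $s>t$ and nonpositive for $s<t$. Hence $\langle\psi,z\rangle=0$, and $K(s,t)=o(|s-t|^2)$.

*Covering $E_M$.* For $\lambda>0$ and $l\ge1$, let

$$E_{\lambda,l}:=\{t\in E_M:\ K(s,t)\le\lambda^2|s-t|^2\text{ for all }s\in E_M\text{ with }|s-t|<1/l\},$$

and let $E_\lambda:=\bigcup_lE_{\lambda,l}$. These sets are Borel: $K$ is upper semicontinuous in $t$ and continuous in $s$, so it suffices to test countably many $s$. By the local estimate, the sets $E_1,E_2,\dots$ cover $E_M$, and $E_M\setminus E_\lambda$ is a null set for every $\lambda>0$.

Let $A\subset E_\lambda$ be Borel, with Lebesgue measure $|A|$, and let $\delta>0$. Split $A$ into disjoint Borel sets $A_l\subset E_{\lambda,l}$. Cover $A_l$ by intervals shorter than $1/l$, of total length at most $|A_l|+2^{-l}\delta/\lambda$. For each such interval $I$ we have $K(A_l\cap I)^{1/2}\le\lambda|I|$. Thus $A$ has a countable cover with

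$$\sum K(\cdot)^{1/2}\le\lambda|A|+\delta.$$

Apply this to $E_{\lambda_0}$ with $\lambda_0$ small, and to the null sets $E_\lambda\setminus E_{\lambda_0}$ for $\lambda=1,2,\dots$. We obtain countable covers of $E_M$ with arbitrarily small sum.

*Conclusion.* There are finitely many manifolds, so $E$ has a cover $(B_g)_{g\ge1}$ with $\sum_gK(B_g)^{1/2}\le1/4$. The set $\{(y,\psi)\in\Gamma:t(y)\in B_g\}$ has oscillation $K(B_g)$. By uniform continuity, it has an open neighborhood $U_g$ with $(\operatorname{osc}U_g)^{1/2}\le K(B_g)^{1/2}+2^{-g-2}$. Finitely many $U_g$ cover the compact set $\Gamma$. □

### 3.1 Chains of Nearly Critical Points

A *critical chain* is a finite sequence $(x_j,p_j)_{j=1}^N$ of points of $\mathbb R^n$ and polynomials of degree at most $d$ such that

$$\nabla p_j(x_j)=0,\qquad p_j(x_1)\le\dots\le p_j(x_N)\qquad\forall j.$$

Its *oscillation* is $\max_{i,j}|p_j(x_i)-p_j(x_j)|$. Every subsequence of a critical chain is again a critical chain. The next lemma transfers Lemma 3 from limits to finite chains.

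**Lemma 4** *There is $S=S(n,d)$ such that every critical chain of oscillation $D$ can be partitioned into at most $S$ subsequences whose oscillations $D_g$ satisfy $\sum_gD_g^{1/2}\le\frac12D^{1/2}$.*

*Proof* The case $D=0$ is trivial, so by scaling we may take $D=1$. Suppose that for every $\nu$ some chain has no such partition into at most $\nu$ parts.

Consider one of these chains. Subtract constants so that $p_j(x_j)=0$; then $|p_j(x_i)|\le1$. Among the $p_j$, choose a basis of their span whose determinant has the largest absolute value. By Cramer's rule, every $p_j$ is a combination of this basis with coefficients in $[-1,1]$. (This is a barycentric spanner in the sense of [3].) Let $\Phi_\nu$ list the basis, padded with zeros. Then

$$p_j=\langle\psi_j,\Phi_\nu\rangle,\qquad\psi_j\in Q,\qquad y_j:=\Phi_\nu(x_j)\in Q,$$

and

$$p_j(x_i)-p_j(x_j)=\langle\psi_j,y_i-y_j\rangle.\tag{5}$$

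Every coordinate of $y_j$ is nondecreasing in $j$. Hence $\Gamma_\nu:=\{(y_j,\psi_j)\}_j$ satisfies (4). It is contained in $\mathcal N_\nu:=\mathcal N(\Phi_\nu,\varrho_\nu)$ for a large enough $\varrho_\nu$.

Along a subsequence, $\Gamma_\nu\to\Gamma$ and $\mathcal N_\nu\to\mathcal N$ in the Hausdorff metric. The limits satisfy the hypotheses of Lemma 3. The finitely many open sets $U_g$ given there also cover $\Gamma_\nu$ for large $\nu$. Assign each index $j$ to one $U_g$ containing $(y_j,\psi_j)$. By (5), this is an admissible partition whose number of parts is bounded independently of $\nu$, a contradiction. □

Repeated splitting bounds the length of a chain.

**Lemma 5** *There are $\alpha\in(0,1/2)$ and $C$, depending only on $n$ and $d$, with the following property. If a critical chain of length $N\ge2$ has oscillation $D$ and satisfies $p_j(x_{i+1})-p_j(x_i)\ge\tau>0$ for all $i,j$, then $N\le C(D/\tau)^\alpha$.*

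*Proof* Choose $\alpha<1/2$ so close to $1/2$ that $\lambda:=S^{1-2\alpha}2^{-2\alpha}<1$. By Hölder's inequality, the partition of Lemma 4 satisfies $\sum_gD_g^\alpha\le\lambda D^\alpha$.

Split recursively every part with at least two terms. Such a part has oscillation at least $\tau$, so at depth $h$ there are at most $\lambda^h(D/\tau)^\alpha$ of them. The process therefore ends, after at most $(1-\lambda)^{-1}(D/\tau)^\alpha$ splittings. Each splitting produces at most $S$ single terms. □

We can now prove the Sard-type theorem. From here on, $\alpha$ is the exponent of Lemma 5 for $d=r-1$.

**Theorem 1** *Suppose that A1 holds, and let $\epsilon,\rho>0$ satisfy $H\rho^{r-1}\le\epsilon$. Let $x_1,\dots,x_N\in\Omega$ be $\epsilon$-critical points at mutual distances at most $\rho$, with*

$$f_i(x_j)-f_i(x_{j+1})\ge7\rho\epsilon\qquad\forall i\in\mathcal I,\ j<N.$$

*Then $N\le C(1+L\rho/\epsilon)^\alpha$, where $C$ and $\alpha<1/2$ depend only on $n$ and $r$.*

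*Proof* Choose $g_j\in\operatorname{conv}\{f_i\}$ with $\|\nabla g_j(x_j)\|\le2\epsilon$. Let $-p_j$ be the sum of the terms of degrees $2,\dots,r-1$ in the Taylor expansion of $g_j$ at $x_j$. Then $p_j(x_j)=0$ and $\nabla p_j(x_j)=0$. At each $x_l$ the Taylor remainder is at most $H\rho^r\le\rho\epsilon$ in absolute value. Hence

$$|p_j(x_l)+g_j(x_l)-g_j(x_j)|\le3\rho\epsilon,\qquad|p_j(x_l)|\le\tfrac12L\rho^2+\rho\epsilon.$$

The first inequality gives $p_j(x_{l+1})-p_j(x_l)\ge\rho\epsilon$, and the second bounds the oscillation. Apply Lemma 5 with $\tau=\rho\epsilon$. □

## 4 Complexity of the finite-difference and steepest descent methods

We recall the method of [4] and check that it satisfies (D1) and (D2).

**Algorithm 1** (finite-difference multiobjective descent [4])

**Step 0.** Choose $x_0\ne x_1$, $\sigma_1>0$, $\beta>0$ and $\theta\in(0,1]$. Set $k:=1$.

**Step 1.** Set $\sigma:=\max\{\sigma_k,2\sigma_1\}$.

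**Step 1.1.** Compute the forward-difference gradients $G_i$ of the $f_i$ at $x_k$, with increment $h=\beta\sigma_1\|s_{k-1}\|/(\sqrt n\,\sigma)$.

**Step 1.2.** Find $v$ with $-v\in\operatorname{conv}\{G_i\}$ and $\max_i\langle G_i,v\rangle\le-\frac{1+\theta}2\|v\|^2$. Put $s:=v/\sigma$.

**Step 1.3.** If $f_i(x_k)-f_i(x_k+s)\ge\frac\sigma4\|s\|^2-\frac{\sigma_1}4\|s_{k-1}\|^2$ for all $i$, go to Step 2. Otherwise double $\sigma$ and return to Step 1.1.

**Step 2.** Set $x_{k+1}:=x_k+s$, $\sigma_{k+1}:=\sigma/2$ and $k:=k+1$. Go to Step 1.

A zero step makes the next increment $h$ vanish. All statements refer to the run for as long as it is defined.

The steepest descent method takes $x_{k+1}=x_k+t_kv$, with $v$ as in (2). Given $\mu\in(0,1)$, the stepsize $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f_i(x_k+tv)\le f_i(x_k)+\mu t\langle\nabla f_i(x_k),v\rangle$ for all $i$. For this method we put $x_0=x_1$.

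The next lemma follows the analyses in [4,11].

**Lemma 6** *Suppose that all $\nabla f_i$ are $L$-Lipschitz on $\mathbb R^n$, and let $\bar\sigma:=\max\{\beta L,2L+\sigma_1\}$. Algorithm 1 satisfies $\sigma_k\le\bar\sigma$, and (D1)–(D2) hold with $a=\sigma_1/4$ and $b=2\bar\sigma+\beta L/4$. For steepest descent they hold with $a=\mu/2$ and $b=\max\{1,L/(1-\mu)\}$.*

*Proof* For Algorithm 1, (D1) follows from Step 1.3 and $\sigma\ge2\sigma_1$. The forward-difference error satisfies

$$\|G_i-\nabla f_i(x_k)\|\le\tfrac12\sqrt nLh=K\|s_{k-1}\|,\qquad K:=\frac{\beta L\sigma_1}{2\sigma}\le\frac{\beta L}4.$$

Since $\langle G_i,s\rangle\le-\frac\sigma2\|s\|^2$, we get

$$f_i(x_k)-f_i(x_k+s)\ge\frac{\sigma-L-K}2\|s\|^2-\frac K2\|s_{k-1}\|^2.$$

If $\sigma\ge\bar\sigma$, then $K\le\sigma_1/2$ and $\sigma\ge2(L+K)$, so the trial is accepted. By induction, every accepted $\sigma$ is at most $2\bar\sigma$. Finally, $\omega(x_k)\le\|v\|+K\|s_{k-1}\|\le b\ell_k$.

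For steepest descent, (2) and $t_k\le1$ give a decrease of at least $\mu\|s_k\|^2$ in every objective. Every $t\le2(1-\mu)/L$ is accepted, so $t_k\ge1/b$. □

The following theorem is the main upper bound. It counts all iterates that are not $\epsilon$-critical, including any that come after the first $\epsilon$-critical one.

**Theorem 2** *Suppose that A1 holds, and let $(x_k)\subset\Omega$ satisfy (D1) and (D2). For $\epsilon\in(0,1]$, the number $T(\epsilon)$ of iterates with $\omega(x_k)>\epsilon$ satisfies*

$$T(\epsilon)\le\begin{cases}C\epsilon^{-1-\alpha},&\text{if }H=0,\\ C\epsilon^{-1-\alpha-n/(r-1)},&\text{if }H>0.\end{cases}\tag{6}$$

*Here $\alpha=\alpha(n,r)<1/2$, and $C$ depends only on $n,r,L,H,R,a,b$.*

*Proof* We may disregard $x_0$ and the last iterate, if there is one. For $0<t\le R$, let $J_t:=\{k:t/2<\ell_k\le t\}$. By (D2), the iterates indexed by $J_t$ are $bt$-critical. Set $\rho:=R$ if $H=0$, and $\rho:=\min\{R,(bt/H)^{1/(r-1)}\}$ otherwise. Partition $\Omega$ into at most $C(R/\rho)^n$ sets of diameter at most $\rho$.

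Fix one of these sets. List the indices of $J_t$ whose iterates lie in it, and keep every $P$-th index, starting with the first, where

$$P:=\lceil12+56b\rho/(at)\rceil.$$

By (3), between consecutive retained indices every objective decreases by at least

$$\frac{aPt^2}8-\frac{3at^2}2\ge7\rho bt.$$

Theorem 1, with tolerance $bt$, therefore gives

$$|J_t|\le C(R/\rho)^nP\Big(1+\frac{L\rho}{bt}\Big)^\alpha\le C(R/\rho)^nt^{-1-\alpha}.$$

The factor $(R/\rho)^n$ equals $1$ if $H=0$ and is at most $Ct^{-n/(r-1)}$ otherwise. If $\omega(x_k)>\epsilon$, then $\epsilon/b<\ell_k\le R$. Summing over the values $t=2^{-l}R>\epsilon/b$, $l\ge0$, proves (6). □

The bound on function evaluations follows as in [4].

**Corollary 1** *Suppose that A1 holds, that the gradients are $L$-Lipschitz on $\mathbb R^n$, and that the iterates stay in $\Omega$. Then (6) holds for both methods. Before reaching an $\epsilon$-critical point, Algorithm 1 uses:*

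*(a) $\mathcal O(m\epsilon^{-1-\alpha})$ scalar function evaluations if $H=0$;*

*(b) $\mathcal O(m\epsilon^{-3/2-\eta})$ evaluations for every $\eta>0$, if A1 holds for every $r$ with bounds $H_r$ independent of $m$.*

*The implied constants may depend on $n$, but not on $m$.*

*Proof* Iteration $k$ has at most $2+\log_2(\sigma_{k+1}/\sigma_k)$ trials, each costing $m(n+1)$ evaluations. Hence $k$ iterations have at most $2k+\log_2(\bar\sigma/\sigma_1)$ trials. Apply Lemma 6 and Theorem 2, choosing $r\ge1+n/\eta$ in case (b). □

*Remark 1* By (3), every $x_k$ with $k\ge1$ satisfies $f_i(x_k)\le f_i(x_1)+\frac{3a}2\|s_0\|^2$. One objective with bounded sublevel sets therefore supplies the ball $\Omega$.

## 5 Worst-case examples

Both examples use a way of comparing integers through inner products in a fixed dimension, with a margin that decays very slowly. The idea of storing many scales in finitely many coordinates comes from Assouad's embedding theorem [2].

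**Lemma 7** *For every $\eta>0$ there are a dimension $D$ and bounded sequences $(\xi_k)_{k\ge1}$ and $(\zeta_k)_{k\ge1}$ in $\mathbb R^D$ such that $\langle\xi_k,\zeta_k\rangle=0$ and*

$$\operatorname{sign}(k-l)\,\langle\xi_k,\zeta_l\rangle\ge\min\{k,l\}^{-\eta}\qquad\forall k\ne l.\tag{7}$$

*Proof* Choose an integer $B$ with $B^{\eta/2}\ge10^6$. Let $a_{k,0},a_{k,1},\dots$ be the base-$B$ digits of $k/(k+1)$ after the radix point. With $e_0,\dots,e_{B-1}$ the standard basis of $\mathbb R^B$, define

$$b_k:=\sum_{h\ge0}100^{-h}e_{a_{k,h}},\qquad\Pi(y):=-\sum_{i>j}y_i^2y_j.$$

The cubic form $\Pi$ is odd, and $\Pi(e_i-e_j)=1$ for $i>j$. Its coefficients have modulus at most one, so

$$|\Pi(y+y')-\Pi(y)|\le(\|y\|_1+\|y'\|_1)^3-\|y\|_1^3.$$

Let $k>l$, and let $h$ be the first position at which their digits differ. Then $100^h(b_k-b_l)=e_i-e_j+y'$, with $i>j$ and $\|y'\|_1\le2/99$. Also,

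$$B^{-h}\ge\frac k{k+1}-\frac l{l+1}\ge\frac1{6l^2}.$$

Since $(2+2/99)^3-8<1/2$, we obtain

$$\Pi(b_k-b_l)\ge\tfrac12\,10^{-6h}\ge\tfrac12(6l^2)^{-\eta/2}.$$

Let $\xi_k$ list the monomials of degree at most three evaluated at $b_k$. Let $\zeta_l$ be the coefficient vector of the polynomial $2\cdot6^{\eta/2}\,\Pi(\cdot-b_l)$. Then (7) holds for $k>l$, and the other cases follow because $\Pi$ is odd. □

### 5.1 Quadratic Objectives

As in [7], we prescribe the iterates first and then fit the objectives to them.

**Theorem 3** *Let $\gamma\in(2/3,1]$ and $L>0$. There are $n=n(\gamma)$, $c>0$, a bounded sequence $(x_k)_{k\ge1}\subset\mathbb R^n$ that does not converge, and quadratic polynomials $f_1,f_2,\dots$ with the following properties.*

*(a) The $f_i$ have uniformly bounded coefficients and $L$-Lipschitz gradients, and they are affine in each coordinate separately.*

*(b) For every $m\le\infty$ and $k\le m$, the steepest descent direction of $(f_i)_{i\le m}$ at $x_k$ is $x_{k+1}-x_k$, and $\omega(x_k)\ge ck^{-\gamma}$.*

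*Proof* Write $\gamma=2/3+2\eta$, so that $0<\eta\le1/6$, and take $\xi_k,\zeta_k$ from Lemma 7. Choose $\kappa>0$ with $\kappa\max\{1,\sup_k\|\zeta_k\|\}\le L$. We use variables $x=(u,w,t,z)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^D$.

Put $\tau_k:=k^{-1-\eta}$ and $\lambda_k:=k^{-1-3\eta}$. Define $x_k$ by

$$\varphi_k:=\sum_{i<k}i^{-\gamma},\qquad u_k:=(\cos\varphi_k,\sin\varphi_k),\qquad w_k:=\frac2\kappa\sin\frac{k^{-\gamma}}2,$$

$$t_k:=\sum_{i<k}\tau_i,\qquad z_k:=\sum_{i<k}\lambda_i\xi_i.$$

This sequence is bounded, and $(u_k)$ accumulates at every point of the unit circle. Its steps are

$$s_k=(\kappa w_ke_k,\ w_k',\ \tau_k,\ \lambda_k\xi_k),$$

where $e_k$ is the unit vector along $u_{k+1}-u_k$ and $w_k':=w_{k+1}-w_k$. We have $w_k'<0$ and $|w_k'|\le Ck^{-1-\gamma}$. Define

$$f_l(x):=-\langle s_l,x\rangle-\kappa(t-t_l)\langle z-z_l,\zeta_l\rangle-\kappa(w-w_l)\langle e_l,u-u_l\rangle.$$

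These functions satisfy (a), and $\nabla f_k(x_k)=-s_k$. In view of (2), we must show that $\langle-\nabla f_l(x_k)-s_k,s_k\rangle\ge0$ for $l\ne k$. Differentiation shows that this quantity equals $X-Y$, where

$$X:=\kappa\lambda_k(t_k-t_l)\langle\xi_k,\zeta_l\rangle+\kappa\tau_k\langle z_k-z_l,\zeta_l\rangle,$$

$$\begin{aligned}Y:={}&\tfrac12\kappa^2w_k^2\|e_k-e_l\|^2-\kappa w_k'\langle e_l,u_k-u_l\rangle+w_k'(w_k'-w_l')\\&+\tau_k(\tau_k-\tau_l)+\lambda_k\langle\lambda_k\xi_k-\lambda_l\xi_l,\xi_k\rangle.\end{aligned}$$

Let $j:=\min\{k,l\}$ and $\delta:=|t_k-t_l|$, so that $\delta\ge\tau_j\ge\tau_k$. By Lemma 7, $\langle z_k-z_l,\zeta_l\rangle\ge0$ both for $k>l$ and for $k<l$. Hence

$$X\ge\kappa\,\delta\lambda_kj^{-\eta}.\tag{8}$$

To estimate $Y$, we use

$$\|u_k-u_l\|+\|e_k-e_l\|\le4\min\{1,|\varphi_k-\varphi_l|\}\le C\delta k^{1+\eta-\gamma}.\tag{9}$$

For $l\le2k$, the last inequality follows by comparing the sums defining $\varphi$ and $t$ term by term. For $l>2k$, it follows from $\delta\ge ck^{-\eta}$ and $\gamma\le1$. The terms of $Y$ are then bounded as follows.

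- By (9), the first two are at most $C\delta k^{1+\eta-3\gamma}=C\delta\lambda_kk^{-2\eta}$.
- The third is at most $(w_k')^2\le C\delta k^{-1+\eta-2\gamma}\le C\delta\lambda_kk^{-2\eta}$.
- The fourth is positive only if $l>k$. Since $\tau_i-\tau_{i+1}\le2\tau_i/i$, it is then at most $2\delta k^{-2-\eta}\le2\delta\lambda_kk^{-2\eta}$.
- The fifth is at most $C\lambda_k\lambda_j\le C\delta\lambda_kj^{-2\eta}$.

Thus $Y\le C\delta\lambda_kj^{-2\eta}$. By (8), there is $k_0$ such that $X\ge Y$ whenever $k,l\ge k_0$. Discard the earlier points and objectives, and renumber the rest. Before renumbering, $\|s_k\|\ge\kappa w_k\ge k^{-\gamma}/2$, so (b) follows. □

This sequence is generated by the methods of Section 4.

**Corollary 2** *For every $p<3/2$ there is a dimension in which quadratic objectives with uniformly bounded coefficients require $\Omega(\epsilon^{-p})$ iterations, all inside a fixed ball, before an $\epsilon$-critical point is reached. This holds for steepest descent, and for Algorithm 1 when Step 1.2 is solved exactly.*

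*Proof* Choose $\gamma\in(2/3,1]$ with $1/\gamma\ge p$. In Theorem 3, take $L=1-\mu$ and $m=\lceil\epsilon^{-3/2}\rceil$. Steepest descent accepts unit stepsizes and generates $x_1,\dots,x_m$.

For Algorithm 1, use the objectives $2\sigma_1f_i$. By (a), forward differences are exact. The trial $\sigma=2\sigma_1$ gives the step $s_k$ and decreases every objective by at least $\sigma_1\|s_k\|^2$. It is therefore accepted, and $\sigma_{k+1}=\sigma_1$.

In both cases $\omega(x_k)>\epsilon$ for all $k\le c\epsilon^{-1/\gamma}$. □

With $m=\infty$, the same construction gives a single bounded steepest descent sequence that does not converge and has $\omega(x_k)\ge ck^{-\gamma}$ for all $k$.

### 5.2 A Lower Bound for Every Method with Sufficient Decrease

The preceding example relies on exact directions. The next one confines every sequence satisfying (D1) to a long thin tube. It therefore covers inexact directions, finite-difference errors and random choices.

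**Theorem 4** *Let $p<3/2$ and $a>0$. There are $n=n(p)$, a ball $\Omega\subset\mathbb R^n$, and positive constants $c,H_0,H_1,\dots$ such that the following holds for every sufficiently small $\epsilon>0$. There are a point $x_1$ and $m\le\epsilon^{-1/2}$ functions $f_i\in C^\infty(\mathbb R^n)$, with $\|D^rf_i\|\le H_r$ on $\mathbb R^n$ for all $r\ge0$, such that every sequence satisfying (D1) and $\|x_0-x_1\|\le\epsilon$ has*

$$x_k\in\Omega\quad\text{and}\quad\omega(x_k)>\epsilon\qquad\text{for }1\le k\le c\epsilon^{-p}.$$

*Proof* Choose $\eta>0$ with $3/(2+73\eta)\ge p$, and take $\xi_k,\zeta_k$ from Lemma 7. Put

$$N:=\lfloor\epsilon^{-1/(2+73\eta)}\rfloor,\qquad\delta:=(N+1)^{-6\eta},\qquad\rho:=\delta^9.$$

Throughout, $N$ is large and the constants do not depend on it.

*Step 1: the tube.* Let $\Xi_k$ list the monomials of degree at most six in $\xi_k$. For $4\le j\le N$ there are uniformly bounded linear forms $A_j,B_j$ with

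$$A_j\Xi_k=\prod_{i=j-1}^{j+1}\langle\xi_k,\zeta_i\rangle,\qquad B_j\Xi_k=(A_j\Xi_k)^2.$$

Both vanish for $|k-j|\le1$. For $|k-j|\ge2$, (7) gives $\operatorname{sign}(k-j)A_j\Xi_k\ge\delta$ and $B_j\Xi_k\ge\delta$.

Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For $t\ge1$, let

$$z(t):=\int_1^t\sum_{k\ge1}\chi(t'-k)\,\Xi_k\,dt'.$$

We describe points $x=(u,y)$ by local coordinates $t$ and $w=(w_0,\bar w)$, through

$$u=(1+w_0)(\cos t,\sin t),\qquad y=\frac{z(t)+\bar w}N.$$

The tube $\mathcal T$ is given by $3\le t\le N+1$ and $\|w\|_\infty\le3\rho$. Its unit neighborhood lies in a ball $\Omega$ independent of $N$.

*Step 2: the objectives.* Let

$$G_j(x):=A_j(Ny-z(j))\cdot B_j(Ny-z(j)).$$

Fix a smooth cutoff $\vartheta$ with compact support in $(-3,3)\times(-\frac12,\frac12)$, equal to one near $[-2,2]\times[-\frac14,\frac14]$. For each signed coordinate vector $v$ of the $w$-space, define

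$$P_{j,v}(x):=\vartheta(t-j,w_0)\,e^{t-j}\,(\rho+\langle v,w\rangle).$$

In this formula, $t$ is the branch of the polar angle of $u$ with $|t-j|<3$, $w_0=\|u\|-1$, and $\bar w=Ny-z(t)$. Where there is no such branch, $P_{j,v}:=0$. Put

$$g_{j,v}:=G_j+\delta^3P_{j,v},\qquad f_{j,v}:=-\kappa N^{-2}\,\Theta\,g_{j,v},$$

where $\Theta$ is a fixed compactly supported smooth function equal to one on $\Omega$.

The derivatives of $f_{j,v}$ of each order are bounded independently of $N,j,v$. Choose the constant $\kappa>0$ so that all Hessians have norm at most $a$. The number of objectives is at most $2nN\le\epsilon^{-1/2}$.

*Step 3: criticality in the tube.* We claim that

$$c\,\delta^{12}N^{-2}\le\omega(x)\le C\rho/N\qquad\forall x\in\mathcal T.\tag{10}$$

Write $\mathsf a(t):=A_j(z(t)-z(j))$ and $\mathsf b(t):=B_j(z(t)-z(j))$. Then

$$G_j=(\mathsf a+A_j\bar w)(\mathsf b+B_j\bar w).$$

For the upper bound, choose $j$ with $|t-j|\le1$, so that $\mathsf a=\mathsf b=0$. The function $\frac12(g_{j,v}+g_{j,-v})=G_j+\delta^3\rho e^{t-j}$ then has gradient $\mathcal O(N\rho)$ with respect to $x$, as required.

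For the lower bound, consider the vector field $V:=\partial_t-w\cdot\partial_w$. Its Euclidean norm in the variables $x$ is bounded on $\mathcal T$. It suffices to prove that $Vg_{j,v}\ge c\delta^3\rho$ for all $j,v$. Fix $j$ and let

$$h(t):=\sum_{|k-j|\ge2}\chi(t-k),\qquad I(t):=\Big|\int_j^th\Big|.$$

The numbers $|\mathsf a|,|\mathsf b|$ lie in $[\delta I,CI]$, and $|\mathsf a'|,|\mathsf b'|$ lie in $[\delta h,Ch]$. Moreover, $\mathsf a$ and $\mathsf b'$ are nonnegative, while $\mathsf a'$ and $\mathsf b$ have the weak sign of $t-j$. Hence

$$VG_j\ge2\delta^2Ih-C\rho(I+h)-C\rho^2.\tag{11}$$

If $|t-j|\le2$, then $I\le h$ by the monotonicity of $\chi$. Also $h^2\le CI$, because $h(j)=0$ and $h'$ is bounded. Thus (11) gives

$$VG_j\ge c\delta^2h^3-C\rho h-C\rho^2\ge-C\rho^{3/2}/\delta=-C\delta^{7/2}\rho.$$

In this range $VP_{j,v}=\rho e^{t-j}$, so $Vg_{j,v}\ge c\delta^3\rho$.

If $|t-j|\ge2$, then $h=1$ and $I=|t-j|-3/2$. Now (11) gives $VG_j\ge c\delta^2|t-j|$. Since $z'$ is bounded, we also have $|VP_{j,v}|\le C|t-j|$. Hence $Vg_{j,v}\ge c\delta^2$.

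This proves (10). Its left side is of order $N^{-2-72\eta}$, so $\omega>\epsilon$ on $\mathcal T$.

*Step 4: steps in the tube are short.* Condition (D1) passes to convex combinations of the objectives. Together with the Hessian bound, it gives

$$a\big(2\|s_k\|^2-\|s_{k-1}\|^2\big)\le\omega(x_k)\|s_k\|+\frac a2\|s_k\|^2.$$

Therefore $\|s_k\|\le\max\{\|s_{k-1}\|,2\omega(x_k)/a\}$. Since $\|s_0\|\le\epsilon\le\rho/N$, (10) yields

$$\|s_k\|\le C\rho/N\qquad\text{whenever }x_1,\dots,x_k\in\mathcal T.\tag{12}$$

Such a step changes the local coordinates by at most $C\rho$. Denote the coordinates of $x_k$ by $(t_k,w^k)$.

*Step 5: the sequence stays in the tube.* Say that stage $j$ starts at index $k$ if $x_1,\dots,x_k\in\mathcal T$ and

$$j-\tfrac12\le t_k\le j-\tfrac14,\qquad\|w^k\|_\infty\le2\rho.$$

The stage ends at the first later index $l$ with $t_l\ge j+\frac12$. Choose $x_1$ with $t_1=7/2$ and $w^1=0$, so that stage $4$ starts at index $1$.

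Let stage $j\le N$ start at $k$. We show by induction that $t_l\ge j-\frac34$ and $\|w^l\|_\infty\le3\rho$ up to and including its end. Suppose this is known before index $l$. By (12), $|t_l-j|\le1$ and $\|w^l\|_\infty\le C\rho$. Hence $|G_j|\le C\rho^2$ at both $x_k$ and $x_l$. By (3) and (12), $g_{j,v}(x_l)\ge g_{j,v}(x_k)-C\rho^2$. Since $\rho/\delta^3\to0$, it follows that

$$e^{t_l-t_k}\big(\rho+\langle v,w^l\rangle\big)\ge\rho+\langle v,w^k\rangle-\frac\rho{10}\qquad\forall v.\tag{13}$$

Averaging (13) over $v$ and $-v$ gives $e^{t_l-t_k}\ge0.9$, so $t_l\ge j-\frac34$. The right side of (13) is at least $-1.1\rho$, so

$$\|w^l\|_\infty\le\rho\,(1+1.1e^{t_k-t_l})\le3\rho.$$

This completes the induction.

If the stage ends at $l$, then $t_l-t_k\ge\frac34$, and the last estimate improves to $\|w^l\|_\infty\le2\rho$. Also $t_l\le j+\frac34$ by (12). Thus stage $j+1$ starts at $l$.

*Step 6: each stage is slow.* In a completed stage the polar angle advances by an amount in $[\frac34,\frac54]$, so $\|x_l-x_k\|\ge\frac12$. The objective $f_{j,v}$ changes by at most $CN^{-2}$. By the Cauchy–Schwarz inequality, (3) and (12),

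$$\frac14\le(l-k)\sum_{i=k}^{l-1}\|s_i\|^2\le C(l-k)N^{-2}.$$

Each completed stage therefore takes at least $cN^2$ iterations. The sequence stays in $\mathcal T$ until stages $4,\dots,N$ are all completed, which takes at least $cN^3\ge c\epsilon^{-p}$ iterations. By Step 3, none of these iterates is $\epsilon$-critical. □

## 6 Conclusion

For smooth objectives with uniform derivative bounds, on a bounded set and in fixed dimension, the exponent $2$ in the complexity of multiobjective descent can be replaced by any number above $3/2$ without introducing a dependence on the number of objectives. For polynomials of bounded degree it can be replaced by a number below $3/2$. No exponent below $3/2$ works in all dimensions, even for quadratics. Thus allowing arbitrarily many objectives raises the exponent above the value $1$ that holds for a single polynomial.

Three questions remain open here. The first is the exact exponent for a given dimension and degree, which calls for an effective form of Lemma 4. The second is how few objectives suffice to approach $3/2$. The third is whether structured ordering cones, such as the second-order and semidefinite cones, admit a smaller exponent.

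## References

1. V.S. Amaral, P.B. Assunção, and D.R. Souza. A partially derivative-free proximal method for composite multiobjective optimization in the Hölder setting. arXiv:2508.20071, 2025.
2. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111:429–448, 1983.
3. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.
4. M.R. Barbosa, J.O. Lopes, P.S.M. Santos, R.V.G. Serra, and G.N. Silva. A quadratic regularization method with finite-difference gradient approximations for multiobjective optimization. Preprint.
5. L. Bröcker. Families of semialgebraic sets and limits. In [6], pages 145–162.
6. M. Coste, L. Mahé, and M.-F. Roy, editors. *Real Algebraic Geometry (Rennes, 1991)*. Lecture Notes in Mathematics 1524. Springer, 1992.
7. C. Cartis, N.I.M. Gould, and Ph.L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.
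8. A.L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099, 2019.
9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. J. Fliege and B.F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.
11. J. Fliege, A.I.F. Vaz, and L.N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34(5):949–959, 2019.
12. L.M. Graña Drummond and B.F. Svaiter. A steepest descent method for vector optimization. *Journal of Computational and Applied Mathematics*, 175(2):395–414, 2005.
13. G.N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. *Computational Optimization and Applications*, 85(3):683–703, 2023.
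14. A.D. Ioffe. A Sard theorem for tame set-valued mappings. arXiv:math/0607697, 2006.
15. C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.
16. M. Kashiwara and P. Schapira. *Sheaves on Manifolds*. Springer, 1990.
17. J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Mathematica*, 10(3):377–390, 2004.
18. P.R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
19. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
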